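# WHICH LINEAR MODELS ARE ABSOLUTELY REGULAR? A CRITERION FOR NOISE WITH POWER-TYPE SMOOTHNESS AND TAILS

Claude

*Autonomous unpublished manuscript*

We determine all absolutely regular linear models $X_t=\sum_{j\in\mathbb Z}a_j\varepsilon_{t-j}$ whose i.i.d. non-Gaussian noise has a smoothness index $s\in(0,2]$ and a tail index $\alpha\in(0,2]$. The first means that the squared Hellinger distance between the noise density and its translate by $x$ has order $|x|^s$ near zero. The second means that the suitably centered noise has tails of order $x^{-\alpha}$ if $\alpha<2$, and finite variance if $\alpha=2$. Neither causality nor invertibility is assumed. Unless $s=\alpha=2$, the model is absolutely regular exactly when its transfer function is a trigonometric polynomial times a zero-free function whose coefficients satisfy a summability condition symmetric in $s$ and $\alpha$. The critical decay is $|j|^{-1/s-1/\alpha}$. In particular, uniform, exponential and Cauchy noise admit the same filters. The case $s=\alpha=2$ has a separate criterion.

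KEY WORDS: absolute regularity, linear process, Hellinger distance, heavy tails, Hankel matrix, prediction region.

## 1. INTRODUCTION

This paper asks when a non-Gaussian linear model is absolutely regular. Fotopoulos, Cho and Ahn (1992) study quantile processes and model-free prediction intervals under that hypothesis. As evidence of its scope they point to linear models with Gaussian, Cauchy, exponential or uniform noise and with exponentially or polynomially decaying coefficients. These four laws present different difficulties: one has no mean, and two have infinite Fisher information. We give one necessary and sufficient condition that handles both difficulties, separately or together.

Let $\{\varepsilon_j;j\in\mathbb Z\}$ be i.i.d. with density $f$. For real coefficients $a_j$, not all zero, put

$$X_t=\sum_{j\in\mathbb Z}a_j\varepsilon_{t-j},\qquad A(z)=\sum_{j\in\mathbb Z}a_jz^j,\quad |z|=1. \tag{1.1}$$

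For Gaussian noise the answer is the theorem of Ibragimov and Solev (see Ibragimov and Rozanov, 1978, Ch. IV). Absolute regularity holds if and only if $|A|^2=|Q|^2e^u$, where $Q$ is a polynomial and the Fourier coefficients of $u$ satisfy $\sum|k||u_k|^2<\infty$. Helson and Sarason (1967) solved the corresponding problem for strong mixing, and Peller (2003) treats both through Hankel operators.

For other noise, sufficient conditions for strong mixing or absolute regularity are due to Gorodetskii (1977), Withers (1981), Pham and Tran (1985) and, for ARMA models, Mokkadem (1988); see also Doukhan (1994, §2.3). Davidson (1992) showed that in such conditions smoothness of the noise can be exchanged for summability of the coefficients. Some condition on the noise is needed (Andrews, 1984). A representative result, that of Pham and Tran, assumes a causal invertible filter, a density that is Lipschitz in $L^1$, and a moment of order $\delta$. For $a_j\asymp j^{-\nu}$ and $\delta\ge1$ it requires $\nu>2+1/\delta$. We know of no published necessary and sufficient condition for uniform, exponential or Cauchy noise.

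Most of our work goes into necessity, where the covariance function no longer determines the answer and may not exist. We use three classical ideas:

- the Hellinger analysis of translates of product measures (Kakutani, 1948; Shepp, 1965);
- Stein's characterization of the normal law;
- evaluation of a stable bilinear form by integrating in either order (see Kwapień and Woyczyński, 1992).

The letters $c,C$ denote positive constants that may change from line to line. The relation $\asymp$ means that a ratio stays between two such constants.

## 2. STATEMENT OF RESULTS

Let $\beta(n)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$ and the product of their laws, normalized to lie in $[0,1]$. The model is absolutely regular if $\beta(n)\to0$. Put

$$h(x)=\int\big(\sqrt{f(y-x)}-\sqrt{f(y)}\big)^2dy .$$

The conditions on the noise are as follows.

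**N₁ (smoothness index $s\in(0,2]$).** $h(x)\asymp|x|^s$ as $x\to0$.

**N₂ (tail index $\alpha\in(0,2]$).** Either $\alpha=2$ and $E\varepsilon_0^2<\infty$, or $\alpha<2$ and $P(|\varepsilon_0|>x)\asymp x^{-\alpha}$ as $x\to\infty$. If $\alpha>1$, then $E\varepsilon_0=0$. If $\alpha=1$, then $E\varepsilon_0 1_{\{|\varepsilon_0|\le x\}}$ is bounded in $x$.

**N₃.** The noise is not Gaussian.

Finite Fisher information gives $s=2$, and the uniform and exponential laws have $s=1$. For other singularities see Ibragimov and Has'minskii (1981, Ch. VI), and for examples see Table 1. Noise for which these orders carry an additional unbounded or vanishing slowly varying factor is not treated.

Of the coefficients we assume only $\sum|a_j|^\alpha<\infty$, which is the condition for (1.1) to converge.

Let $\{\eta_i\}$ and $\{\zeta_j\}$ be independent i.i.d. sequences of standard symmetric stable variables with indices $s$ and $\alpha$, index 2 meaning normal. A real sequence $(\gamma_k)_{k\in\mathbb Z}$ belongs to $\mathcal K(s,\alpha)$ if, for each choice of sign, the sums

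$$\sum_{i=0}^{n-1}\sum_{j=1}^{n}\gamma_{\pm(i+j)}\eta_i\zeta_j,\qquad n\ge1, \tag{2.1}$$

are bounded in probability. Clearly $\mathcal K(s,\alpha)=\mathcal K(\alpha,s)$. We shall see that if $s\ne\alpha$, or if $s=\alpha=2$, membership is equivalent to

$$\sum_{m\ge1}\Big(\sum_{|k|\ge m}|\gamma_k|^q\Big)^{p/q}<\infty,\qquad p=\min(s,\alpha),\quad q=\max(s,\alpha). \tag{2.2}$$

If $s=\alpha<2$, then (2.2) is necessary, and it is sufficient when $p$ is replaced by any smaller positive number. The logarithmic correction in this case belongs to the theory of stable quadratic forms (Cambanis, Rosiński and Woyczyński, 1985) and will not be needed. Unless $s=\alpha=2$, every sequence in $\mathcal K(s,\alpha)$ is absolutely summable.

**THEOREM 1.** *Assume N₁–N₃ with $(s,\alpha)\ne(2,2)$. The model (1.1) is absolutely regular if and only if*

$$A(z)=Q(z)\Gamma(z)\quad\text{a.e.}, \tag{2.3}$$

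*where $Q$ is a trigonometric polynomial and $\Gamma(z)=\sum\gamma_kz^k$ has coefficients in $\mathcal K(s,\alpha)$ and no zero on $|z|=1$.*

Roughness of the density and heaviness of its tails are thus interchangeable. Centered uniform and exponential noise have $(s,\alpha)=(1,2)$, and Cauchy noise has $(2,1)$. For all three, the condition on the coefficients of $\Gamma$ is

$$\sum_{m\ge1}\Big(\sum_{|k|\ge m}\gamma_k^2\Big)^{1/2}<\infty .$$

In the remaining case the second factor may be unbounded.

**THEOREM 2.** *Assume N₁–N₃ with $s=\alpha=2$. The model is absolutely regular if and only if $A=Qe^g$ a.e., where $Q$ is a trigonometric polynomial and $g=\sum_{k\in\mathbb Z}g_kz^k$ has real coefficients with $\sum|k|g_k^2<\infty$.*

The last result makes precise the remark on exponential and polynomial decay from which we started.

**THEOREM 3.** *Assume N₁–N₃ and put $\nu_0=1/s+1/\alpha$.*

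*i) Suppose $A=Q\Gamma$, where $Q$ is a trigonometric polynomial, $\Gamma$ has no zero on the circle, and $\gamma_j=O(|j|^{-\nu})$ with $\nu>\nu_0$. Then $\beta(n)=O(n^{-\kappa})$ for every $\kappa<(\nu-\nu_0)\min(s/2,\alpha)$.*

*ii) If $(s,\alpha)\neq(2,2)$ and $|a_j|\ge cj^{-\nu_0}$ for all large $j$, then $\beta(n)=1$ for every $n\ge 1$.*

*iii) If $a_j$ decays exponentially in $|j|$, then $\beta(n)$ decays exponentially, whatever the zeros of $A$.*

We do not claim that the range of $\kappa$ in i) is optimal.

## 3. APPLICATIONS IN PREDICTION

A model-free procedure chooses a prediction region from the observed past and assesses its coverage under the stationary law. Let $\mathcal R$ be a region for the path $(X_n,X_{n+1},\ldots)$ that depends measurably on $(X_t)_{t\le0}$. Let $\mu$ be the stationary law of that path. The nominal coverage is $E\mu(\mathcal R)$, and

$$\sup_{\mathcal R}\big|P\{(X_n,X_{n+1},\ldots)\in\mathcal R\}-E\mu(\mathcal R)\big|=\beta(n).$$

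A stationary sequence that is mixing in the ergodic-theoretic sense, as (1.1) is, obeys a zero–one law: either $\beta(n)\to0$ or $\beta(n)=1$ for all $n$ (Bradley, 2005, §4). Under N₁–N₃, Theorems 1 and 2 therefore decide between two alternatives.

- If the criterion holds, nominal coverage becomes correct as the horizon grows, uniformly over all regions.
- If it fails, then at every horizon some region has nominal coverage one and true coverage zero.

The criterion cannot be read from the covariances. Take $a_j=(j+1)^{-5/4}$ for $j\ge0$, and $a_j=0$ otherwise. Since the $a_j$, $j\ge0$, are positive and strictly decreasing, $A$ has no zero on the circle. By Theorem 3, Laplace noise gives the first alternative, while uniform noise of the same variance gives the second.

Theorem 3 also verifies rate hypotheses. The condition $\kappa>8$ used by Fotopoulos, Cho and Ahn (1992) holds in case i) when $\nu>\nu_0+8/\min(s/2,\alpha)$. The Kiefer process approximation of Dedecker, Merlevède and Rio (2014) needs only $\kappa>1$, so there 8 may be replaced by 1.

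## 4. PROOFS

The argument has four steps.

i) Absolute regularity forces linear functions of the past to put little weight on remote future noise, and vice versa (Lemma 3).

ii) The past is then generated by the noise on a half-line plus a linear image of the remaining noise (Lemma 4).

iii) A likelihood ratio test shows that this image lies almost surely in $\ell^s$ (Lemma 5).

iv) Conversely, two conditional translations remove such images at a small cost in total variation (Lemma 6).

Conditions N₁–N₃ are in force throughout. Since $h$ is continuous, positive off zero, and tends to 2 at infinity, N₁ gives $h(x)\asymp\min(1,|x|^s)$ on $\mathbb R$.

Elements $w$ of $\ell^\alpha$ are rows, with $\|w\|^\alpha=\sum|w_j|^\alpha$ and $w\varepsilon=\sum w_j\varepsilon_j$. The unit rows are $e_j$, and the shift is $(Sw)_j=w_{j-1}$. For a matrix $R$ put $\|R\|=\sup_{\|w\|\le1}\|wR\|$. The quantity $\|R\|^{\min(1,\alpha)}$ is subadditive, so Neumann series are available for every $\alpha$. Identities between linear forms in $\varepsilon$ are identities between their coefficient rows.

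A prime on a random variable denotes an independent copy. The *product law* makes the past and future under discussion independent and keeps their marginals. Reversing time replaces $A(z)$ by $A(1/z)$ and preserves $\beta(n)$.

**LEMMA 1.** *(a) For $w\in\ell^\alpha$ and $0<r<\alpha$,*

$$P(|w\varepsilon|>x)\le C\|w\|^\alpha x^{-\alpha},\qquad E|w\varepsilon|^r\asymp\|w\|^r .$$

*The same holds with $\varepsilon-\varepsilon'$ or $\zeta$ in place of $\varepsilon$.*

*(b) Let $w^k$ be bounded in $\ell^\alpha$ and converge coordinatewise to $w$. If every $w^k\varepsilon$ is measurable for a completed sub-$\sigma$-field $\mathcal G$ of $\sigma(\varepsilon)$, so is $w\varepsilon$.*

PROOF. (a) Let $\chi$ be the characteristic function of $\varepsilon_0$. Truncation at $1/|\theta|$ and N₂ give $|1-\chi(\theta)|\le C|\theta|^\alpha$. With $\xi=\varepsilon_0-\varepsilon_0'$, we also have, for small $\theta$,

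$$1-|\chi(\theta)|^2\ge c\theta^2E\xi^21_{\{|\theta\xi|\le1\}}\ge c|\theta|^\alpha .$$

Since the noise has a density, the resulting bound extends to $|\theta|\le1$. Thus, for $\|w\|=1$,

$$|1-Ee^{i\theta w\varepsilon}|\le C|\theta|^\alpha,\qquad |Ee^{iw\varepsilon}|\le e^{-c}. \tag{4.1}$$

The first inequality gives the tail bound, and hence the upper moment bound. The second gives the lower moment bound, since $1-\cos x\le2|x|^r$. The other two sequences also satisfy (4.1).

(b) Put $v^k=w^k-w$ and fix a small $\theta$. By (4.1), along a subsequence $Ee^{i\theta v^k\varepsilon}\to\omega\ne0$. Testing against functions of finitely many coordinates shows that $e^{i\theta v^k\varepsilon}\to\omega$ weakly in $L^2$. Hence $e^{i\theta w^k\varepsilon}\to\omega e^{i\theta w\varepsilon}$ weakly. As $L^2(\mathcal G)$ is weakly closed, $e^{i\theta w\varepsilon}$ is $\mathcal G$-measurable for all small $\theta$. ∎

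Put $r_0=\min(s,\alpha)/3$. For a matrix $K$ define

$$[K]=\sup\Big(E\Big|\sum_{i,j}K_{ij}\eta_i\zeta_j\Big|^{r_0}\Big)^{1/r_0},$$

the supremum being over finite submatrices. The quantity $[K]^{r_0}$ is subadditive. We write $K_{i\cdot}$ and $K_{\cdot j}$ for rows and columns.

**LEMMA 2.** *If $[K]<\infty$, the rows of $K$ lie in $\ell^\alpha$. For any matrix $K$ with rows in $\ell^\alpha$, the following hold.*

*(a) $E\|K\varepsilon\|_s^r\asymp[K]^r$ for $0<r<\min(s,\alpha)$, and likewise for $\varepsilon-\varepsilon'$ and $\zeta$.*

*(b) $\sum_i\|K_{i\cdot}\|^s\le C[K]^s$, $\ \sum_j\|K_{\cdot j}\|_s^\alpha\le C[K]^\alpha$, and $\|K\|\le C[K]$.*

*(c) $[KR]\le\|R\|[K]$. If $L$ has finitely supported rows and norm $l$ as an operator on columns in $\ell^s$, then $[LK]\le Cl[K]$.*

*(d) If $0<p\le s$, and $p<\alpha$ or $\alpha=2$, then $[K]^p\le C\sum_i\|K_{i\cdot}\|^p$.*

*(e) Let $K$ be indexed by $i\ge0$, $j\ge1$, with $[K]<\infty$, and put $kg_k=\sum_{i+j=k}K_{ij}$. Then $\sum kg_k^2<\infty$. Unless $s=\alpha=2$, also $\sum|g_k|<\infty$.*

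PROOF. First let $K$ be finite. Integrating one sequence at a time and using Lemma 1 gives

$$E|\eta K\zeta|^r=c_1E\|\eta K\|^r\asymp E|\eta K\varepsilon|^r=c_2E\|K\varepsilon\|_s^r. \tag{4.2}$$

For $r_1<r_2<\min(s,\alpha)$, stability and Minkowski's integral inequality give

$$\|\eta K\zeta\|_{L^{r_2}}\le C\big\|\,\|\eta K\zeta\|_{L^{r_1}(\zeta)}\big\|_{L^{r_2}(\eta)}\le C\big\|\,\|\eta K\zeta\|_{L^{r_2}(\eta)}\big\|_{L^{r_1}(\zeta)}\le C\|\eta K\zeta\|_{L^{r_1}}.$$

The moment $E|\eta K\zeta|^r$ increases when columns are added, by the first equality in (4.2), and similarly when rows are added. Passing to the limit first in the columns and then in the rows proves (a).

The first assertion of (c) follows from the same equality, and the second follows from (a). Part (d) follows from (a), Jensen's inequality and

$$E\|K\zeta\|_s^p\le E\|K\zeta\|_p^p=C\sum_i\|K_{i\cdot}\|^p.$$

For (b), convexity of the $\ell^{s/r}$ norm gives

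$$E\|K\zeta\|_s^r\ge\Big(\sum_i(E|K_{i\cdot}\zeta|^r)^{s/r}\Big)^{r/s}.$$

This proves the row bound and, applied to finite submatrices, the opening assertion of the lemma. The column bound is symmetric. The last bound follows from $|wK_{\cdot j}|\le\|w\|_2\|K_{\cdot j}\|_2\le\|w\|\,\|K_{\cdot j}\|_s$.

For (e), Cauchy–Schwarz and (b) give $\sum kg_k^2\le\sum K_{ij}^2<\infty$. Suppose $s<2$ or $\alpha<2$. By (b), the $\ell^2$ norms of the rows, or those of the columns, are $p$-summable for some $p\in(1,2)$. The vector $(kg_k)_{k\le N}$ is a sum of $N$ shifted and truncated rows, and also of $N$ such columns. Its $\ell^2$ norm is therefore $O(N^{1-1/p})$. Hence $\sum_{N/2<k\le N}|g_k|=O(N^{1/2-1/p})$, which is summable over dyadic $N$. ∎

Write $H(\gamma)=(\gamma_{i+j})$ and $H^-(\gamma)=(\gamma_{-i-j})$, where $i\ge0$ and $j\ge1$. By the moment comparison above and the Paley–Zygmund inequality, $\gamma\in\mathcal K(s,\alpha)$ if and only if $[H(\gamma)]+[H^-(\gamma)]<\infty$.

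Parts (b) and (d), with $s$ and $\alpha$ exchanged if necessary, give the assertions made about (2.2). Part (e) gives absolute summability. A shift of $\gamma$ adds or removes one row of each matrix, so $\mathcal K(s,\alpha)$ is a shift-invariant vector space.

Let $x^t=(a_{t-j})_j$, so that $X_t=x^t\varepsilon$. Let $V_n$ be the smallest subspace of $\ell^\alpha$ that contains $\{x^t;t\le n\}$ and is closed under bounded coordinatewise limits. Define $W_n$ in the same way from $\{x^t;t\ge n\}$. For $\alpha=2$ these are the usual closed spans.

By Lemma 1, $v\varepsilon$ is a function of $(X_t)_{t\le n}$ for $v\in V_n$, and correspondingly for $W_n$. Also $V_n=S^nV_0$ and $W_n=S^nW_0$. Put

$$p_m=\sup\{|v_m|,|w_{-m}|:\ v\in V_0,\ w\in W_0,\ \|v\|\le1,\ \|w\|\le1\}.$$

**LEMMA 3.** *If the model is absolutely regular, then $\sum_{m\ge0}p_m^\alpha<\infty$.*

PROOF. *Case $\alpha<2$.* Suppose the sum diverges. After reversing time if necessary, we may assume that the contribution of $W_0$ diverges. Fix $n$, and fix $l$ with $a_l\ne0$. For $i\le-l$ we can choose $w^i\in W_n$ with $\|w^i\|\le1$ such that the numbers $\pi_i=|w^i_i|$ satisfy $\sum\pi_i^\alpha=\infty$. For large $y$ consider the events

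$$J_i=\{\pi_i|\varepsilon_i|>2y\},\qquad F_i=\{\pi_i|X_{i+l}|>|a_l|y\},\qquad G_i=\{|w^i\varepsilon|>y\}.$$

Since $P(J_i)\asymp(\pi_i/y)^\alpha$, there is a finite set $I$ with $1/8\le\sum_IP(J_i)\le1/4$. Lemma 1 gives $P(F_i)\le CP(J_i)$ and $P(G_i)\le Cy^{-\alpha}$. So $\bigcup_I(F_i\cap G_i)$ has probability at most $Cy^{-\alpha}$ under the product law.

Now use the true law and condition on $J_i$. With probability at least $3/4-Cy^{-\alpha}\ge1/2$, no other $J_k$, $k\in I$, occurs and

$$|X_{i+l}-a_l\varepsilon_i|\le|a_l|y,\qquad |w^i\varepsilon-w^i_i\varepsilon_i|\le y.$$

In that event $F_i\cap G_i$ occurs. These events are disjoint for different $i$, so the union has true probability at least $1/16$. Letting $y\to\infty$ gives $\beta(n)\ge1/16$ for every $n$, a contradiction.

*Case $\alpha=2$.* Normalize $E\varepsilon_0^2=1$ and identify $w$ with $w\varepsilon$. The variables $(w\varepsilon)^2$, $\|w\|=1$, are uniformly integrable. To see this, split each $\varepsilon_j$ into a bounded centered part, which contributes a bounded fourth moment, and a remainder of small variance. Truncation then shows that

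$$\rho_n=\sup\{\langle v,w\rangle:v\in V_0,\ w\in W_n,\ \|v\|=\|w\|=1\}\to0.$$

The past tail field is trivial, so $\bigcap V_n=\{0\}$. By Kolmogorov's criterion for purely nondeterministic sequences, $\log|A|$ is integrable. Thus $A\ne0$ a.e., and the $x^t$ span $\ell^2$.

Let $Y_i$ be the orthogonal projection of $\varepsilon_i$ on $V_0$. Put $\delta_i=\varepsilon_i-Y_i$ and $q_i=\|\delta_i\|$. Then $q_i\to0$ as $i\to-\infty$. We first prove that

$$\sum_{i\le0}q_i^2<\infty. \tag{4.3}$$

Suppose not, and take finite sets $I$ receding to $-\infty$ with $\tau=\sum_Iq_i^2\to\infty$. Fix $n$ with $\rho_n\le1/2$. Then $V_0+W_n$ is closed, and its orthogonal complement $\mathcal N$ has finite dimension. Write

$$\delta_i=Z_i+v_i+n_i,\qquad Z_i\in W_n,\quad v_i\in V_0,\quad n_i\in\mathcal N.$$

Projection on $V_0$ gives $\|v_i\|\le\rho_n\|Z_i\|$, whence $\|Z_i\|\le2q_i$. The same argument shows that $\varepsilon_i\mapsto Z_i$ extends to a linear map of norm at most 2. Since $n_i$ is the projection of $\varepsilon_i$ on $\mathcal N$,

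$$\sum_I\|Z_i-\delta_i\|^2\le4\rho_n^2\tau+\dim\mathcal N. \tag{4.4}$$

There is a smooth compactly supported function $\phi$ with

$$E\phi(\varepsilon_0)=E\varepsilon_0\phi(\varepsilon_0)=0,\qquad E\phi'(\varepsilon_0)=-1.$$

Otherwise the third functional would be a linear combination of the first two. Then $f'=(c_1+c_2x)f$ in the sense of distributions, for some real $c_1,c_2$, contrary to N₃.

Consider the statistic $\Theta=\sum_I\phi(Y_i)Z_i$. Put $\Delta_i=\phi(Y_i)-\phi(\varepsilon_i)$, so that $|\Delta_i|\le C|\delta_i|$.

Under the product law, $\Theta$ is distributed as $\sum\phi(\varepsilon_i)Z_i'+\sum\Delta_iZ_i'$. The first sum has orthogonal terms. The second has second moment at most $4E\sum\Delta_i^2$. So $\Theta$ has second moment $O(\tau)$, and the probability of $\{\Theta>\tau/4\}$ tends to zero.

Under the true law, with $\Theta_0=\sum_I\Delta_i\delta_i$,

$$\Theta=\Theta_0+\sum_I\phi(\varepsilon_i)Z_i+\sum_I\Delta_i(Z_i-\delta_i).$$

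The variables $\phi(\varepsilon_i)\varepsilon_j$ are centered, including when $i=j$, and are orthogonal for different sets $\{i,j\}$. So the middle sum has second moment $O(\tau)$. Together with (4.4) this gives $E|\Theta-\Theta_0|\le C\rho_n\tau+o(\tau)$.

The variable $\delta_i-q_i^2\varepsilon_i$ is independent of $\varepsilon_i$. By Taylor's formula and uniform integrability,

$$E\Delta_i\delta_i=-E\phi'(\varepsilon_i)\delta_i^2+O\big(E\min(|\delta_i|^3,\delta_i^2)\big)=q_i^2(1+o(1)).$$

Thus $E\Theta_0/\tau\to1$. Moreover $|\Theta_0|/\tau\le C\sum_I\delta_i^2/\tau$, and these bounds are uniformly integrable with a modulus depending only on the noise. Hence eventually $P(\Theta_0>\tau/2)\ge c_0$, where $c_0>0$ does not depend on $n$. It follows that $\beta(n)\ge c_0-C\rho_n$, which is impossible for large $n$. This proves (4.3). By time reversal, $\sum_{j>0}\operatorname{dist}(e_j,W_n)^2<\infty$ as well.

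Let $\pi:V_0\to\ell^2(-\infty,0]$ be the restriction map. A unit vector in its kernel is supported on $j>0$ and has squared distance at least $3/4$ from $W_n$. The series just obtained therefore bounds $\frac34\dim\ker\pi$. By polar decomposition,

$$\sum_{j>0}\ \sup_{v\in V_0,\,\|v\|\le1}v_j^2=\operatorname{tr}(\mathrm{Id}-\pi^*\pi)\le\dim\ker\pi+\operatorname{tr}(\mathrm{Id}-\pi\pi^*).$$

The last trace is the sum in (4.3). Time reversal gives the same conclusion for $W_0$. ∎

For a column $y$ put $\|y\|_*=\sup_{\|w\|\le1}|wy|$. Let $\ell_*$ consist of the columns with $\|y\|_*<\infty$ whose entries tend to zero. This space is $\ell^{\alpha/(\alpha-1)}$ for $\alpha>1$ and $c_0$ for $\alpha\le1$, so finitely supported columns are dense in it. For a sequence $(d_j)_{j\ge0}$, let $L(d)$ be the lower triangular matrix $(d_{i-j})$.

**LEMMA 4.** *Suppose $\sum_{m\ge0} p_m^\alpha<\infty$. There are an integer $k$ and a bounded matrix $T=(T_{ij})_{i\le0<j}$ such that*

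$$V_k=\{(w,wT):w\in\ell^\alpha(-\infty,0]\},\qquad \lim_{i\to-\infty}\|T_{i\cdot}\|=0,\qquad \sum_j\|T_{\cdot j}\|_*^\alpha<\infty .$$

*Moreover, $V_k$ is the closed span of $\{S^{-i}d;i\ge0\}$ for a row $d$ with $d_0=1$ and $d_j=0$ for $j<0$. Put $D(z)=\sum d_jz^j$ and, as a formal series, $1/D(z)=\sum b_jz^j$. With the rows of $T$ listed in the order $0,-1,\ldots$,*

$$T=L(b)H(d)=-H(b)L(d)^\top. \tag{4.5}$$

PROOF. Choose $l\ge0$ with $\sum_{m>l}p_m^\alpha\le1/4$. The span of $x^{-N},\ldots,x^0$ has dimension $N+1$, since $A$ is not a.e. zero. It therefore contains a unit vector $w^N$ that vanishes at the $N$ places $-N-l\le j<-l$. As $w^N\in V_0\cap W_{-N}$, we have $\sum_{|j|\le l}|w^N_j|^\alpha\ge1/2$. A coordinatewise limit point is a nonzero element of $V_0$ whose support is bounded below.

The support of every such element begins at or before $l$. Take one whose support begins furthest to the right. After shifting and scaling we obtain $k$ and $d\in V_k$ with $d_0=1$ and $d_j=0$ for $j<0$, such that the restriction $\pi:V_k\to\ell^\alpha(-\infty,0]$ is injective. The rows $S^{-i}d$, $i\ge0$, lie in $V_k$, and their restrictions span all finitely supported rows.

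Suppose that $v^N\in V_k$ is bounded and $\pi v^N\to0$ coordinatewise. Every coordinatewise limit point lies in $\ker\pi$ and so is zero. Since $|v_j^N|\le Cp_{j-k}$, dominated convergence gives

$$\sum_{j>0}|v_j^N|^\alpha\to0. \tag{4.6}$$

In particular $\pi$ is bounded below. As $V_k$ is norm closed, $\pi$ is an isomorphism, and $V_k$ is the closed span of the $S^{-i}d$. The inverse of $\pi$ defines $T$, with $\|T_{\cdot j}\|_*\le Cp_{j-k}$. Applying (4.6) to $\pi^{-1}e_i$ shows that the rows of $T$ tend to zero.

Finally, $\sum_{m=0}^ib_mS^{m-i}d$ restricts to $e_{-i}$. Hence

$$T_{-i,j}=\sum_{m=0}^ib_md_{i+j-m}=-\sum_{m=1}^jb_{i+m}d_{j-m},$$

which is (4.5). ∎

A tilde will mark the corresponding objects for the time-reversed model.

**LEMMA 5.** *If the model is absolutely regular, then $[T]<\infty$ and $[\tilde T]<\infty$.*

PROOF. It suffices to treat $T$. Suppose $[T]=\infty$. The rows of $T$ tend to zero and $[\,\cdot\,]^{r_0}$ is subadditive. So there are finite intervals $I$, receding to $-\infty$, for which the submatrix $T_I$ formed by the rows in $I$ satisfies

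$$1\le[T_I]\le2. \tag{4.7}$$

Unless stated otherwise, limits are taken along these intervals.

*Step 1: $\|T_Iy\|_s\to0$ for every $y\in\ell_*$.*

Lemma 2(b) gives $\|T_Iy\|_s\le C\|y\|_*$, so we may assume that $y$ has finite support. By (4.5), it is enough to show that for each $m\ge1$,

$$\sigma=\limsup\big\|(b_{|i|+m})_{i\in I}\big\|_s=0 .$$

The first column of $T$ is $-(b_{i+1})_{i\ge0}$, so $b\in\ell_*$. Since $I$ is an interval and $b_i\to0$, the number $\sigma$ does not depend on $m$.

We have $H(b)=-TL(b)^\top$. By Young's inequality, the matrix formed by the first $J$ columns of $L(b)^\top$ has norm at most

$$\|(b_0,\ldots,b_{J-1})\|_{\min(1,\alpha)}=o(J^{1/\alpha}),\qquad J\to\infty.$$

The last estimate follows from Hölder's inequality and the density of finitely supported columns in $\ell_*$. Lemma 2(b),(c) now give $J^{1/\alpha}\sigma=o(J^{1/\alpha})$, so $\sigma=0$.

*Step 2: reconstruction of the noise.*

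Fix a large $n$. Split $\varepsilon$ into $\varepsilon^-,\varepsilon^0,\varepsilon^+$ according to $j\le0$, $1\le j\le n$, and $j>n$. Use Lemma 4 for the past, and its reversed and shifted version for the future, and split the columns of $T$ and $\tilde T$ accordingly. The vectors

$$\Phi=\varepsilon^-+T^0\varepsilon^0+T^+\varepsilon^+,\qquad \Psi=\tilde T^-\varepsilon^-+\tilde T^0\varepsilon^0+\varepsilon^+$$

are measurable for a past and a future separated by lag $n+k_0$, where $k_0$ is a fixed integer.

The column bound in Lemma 4 shows that $\|T^+\|$ and $\|\tilde T^-\|$ tend to zero as $n\to\infty$. Put

$$M=(\mathrm{Id}-\tilde T^-T^+)^{-1},\qquad Y=\Phi+T^+M\tilde T^-\Phi,\qquad Z=-T^+M\Psi.$$

Then $Y$ is measurable for the past and $Z$ for the future. Substitution gives

$$Y+Z=\varepsilon^-+TG\varepsilon^0,\qquad Y=\varepsilon^-+TR\varepsilon, \tag{4.8}$$

where

$$G=\begin{pmatrix}\mathrm{Id}\\-M(\tilde T^0-\tilde T^-T^0)\end{pmatrix},\qquad R\varepsilon=\begin{pmatrix}\varepsilon^0\\ \varepsilon^++M\tilde T^-\Phi\end{pmatrix}.$$

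We record three facts.

- The $n$ columns of $G$ lie in $\ell_*$. Indeed, $G$ is bounded, $M=\mathrm{Id}+\tilde T^-T^+M$, and the rows of $\tilde T$ tend to zero.
- $\sum_{j\le0}\|R_{\cdot j}\|_*^\alpha<\infty$, by the column bound for $\tilde T$.
- The block of $R$ formed by the columns $j>0$ tends to the identity in norm as $n\to\infty$.

*Step 3: separating $\varepsilon_I$ from its perturbation.*

Let $R^I$ consist of the columns of $R$ in $I$, and let $\bar R$ be $R$ with those columns set to zero. Put $K=T_IR^I$, so that $|K_{ij}|\le\|T_{i\cdot}\|\,\|R_{\cdot j}\|_*$.

By (4.7) and Lemma 2(b), $\sum_I\|T_{i\cdot}\|^2$ is bounded, while $\sum_I\|R_{\cdot j}\|_*^2\to0$. So the trace and the Hilbert–Schmidt norm of $K$ tend to zero. The series for $\log\det$ then gives $\det(\mathrm{Id}+K)\to1$. Also $\|R^I\|\to0$. From (4.8),

$$Y_I=(\mathrm{Id}+K)(\varepsilon_I+U),\qquad U=T_I\hat R\varepsilon,\qquad \hat R=(\mathrm{Id}+R^IT_I)^{-1}\bar R.$$

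The vector $U$ is independent of $\varepsilon_I$. For $n$ large and $I$ remote, the block of $\hat R$ formed by the columns $j>0$ has an inverse of norm at most 2. Hence $[T_I\hat R]\ge1/2$ by Lemma 2(c).

Lemma 2(a), with exponents $r_0$ and $2r_0$, and the Paley–Zygmund inequality give $P(\|U-U'\|_s\ge c)\ge c$. By N₁,

$$E\prod_{i\in I}\big(1-\tfrac12h(U_i-U_i')\big)\le E\exp\{-c\min(1,\|U-U'\|_s^s)\}\le\vartheta^2, \tag{4.9}$$

where $\vartheta\in(0,1)$ depends only on the noise.

*Step 4: the test.*

Let $f_I$ be the density of $\varepsilon_I$, and let $\bar f(y)=Ef_I(y+Z_I)$, which is also a density. Put

$$\Lambda=f_I(Y_I+Z_I)/\bar f(Y_I),\qquad \psi=\min(\Lambda^{-1/2},3/2),$$

with $\Lambda=0$ when the numerator vanishes. Under the product law $E\Lambda\le1$. Since $\psi\ge(3-\Lambda)/2$, the expectation of $\psi$ under that law is at least 1.

Now use the true law. For fixed $x\in\mathbb R^n$, Step 1 gives

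$$E\Big(\sqrt{f_I(\varepsilon_I+T_IGx)/f_I(\varepsilon_I)}-1\Big)^2\le\sum_{i\in I}h\big((T_IGx)_i\big)\le C\|T_IGx\|_s^s\to0.$$

Since $\varepsilon^0$ is independent of $\varepsilon_I$, (4.8) implies that $f_I(Y_I+Z_I)/f_I(\varepsilon_I)\to1$ in probability.

Define the density $\hat f(y)=\det(\mathrm{Id}+K)\,\bar f((\mathrm{Id}+K)y)$. Then $\Lambda^{-1/2}=(1+o_P(1))\,\Xi$, where

$$\Xi=\big(\hat f(\varepsilon_I+U)/f_I(\varepsilon_I)\big)^{1/2}.$$

By independence, Cauchy–Schwarz and (4.9),

$$E\Xi=\int\sqrt{\hat f(y)}\;E\sqrt{f_I(y-U)}\,dy\le\Big(E\int\sqrt{f_I(y-U)f_I(y-U')}\,dy\Big)^{1/2}\le\vartheta.$$

As $\psi$ is bounded, $\limsup E\psi\le\vartheta$. Comparing the two laws yields $\frac32\beta(n+k_0)\ge1-\vartheta$ for all large $n$, a contradiction. ∎

For the converse, split rows and noise at zero, with superscript $-$ for $j\le0$ and $+$ for $j>0$.

**LEMMA 6.** *Let $m\ge1$. Suppose $(x^t)^+=(x^t)^-K$ for $t\le-m$, and $(x^t)^-=(x^t)^+\tilde K$ for $t\ge m$. Then, for $0<r<\min(s/2,\alpha)$,*

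$$\beta(2m)\le C\big([K]^r+[\tilde K]^r\big).$$

PROOF. We may assume that $[K]$ and $[\tilde K]$ are small. By Lemma 2(b),(c), the matrix $\hat K=\tilde K(\mathrm{Id}-K\tilde K)^{-1}$ exists and satisfies $[\hat K]\le C[\tilde K]$. Put

$$\Phi=\varepsilon^-+K\varepsilon^+,\qquad \Psi=\varepsilon^++\hat K\Phi.$$

For $t\le-m$, $X_t$ is a function of $\Phi$. Since $(\mathrm{Id}-\tilde KK)\Psi=\varepsilon^++\tilde K\varepsilon^-$, the $X_t$ with $t\ge m$ are functions of $\Psi$.

Translating an i.i.d. sequence with density $f$ by a fixed vector $y$ changes its law by at most $(\sum h(y_i))^{1/2}$ in total variation. Condition on $\varepsilon^+$. The distance between the laws of $(\Phi,\varepsilon^+)$ and $(\varepsilon^-,\varepsilon^+)$ is then at most

$$CE\min(1,\|K\varepsilon^+\|_s^{s/2})\le C[K]^r.$$

Apply the map $(y,e)\mapsto(y,e+\hat Ky)$ to both vectors. Here each series is summed along a subsequence that converges almost surely under both laws. Thus the law of $(\Phi,\Psi)$ is within $C[K]^r$ of that of $(\varepsilon^-,\varepsilon^++\hat K\varepsilon^-)$. By conditioning on $\varepsilon^-$, the latter is within $C[\hat K]^r$ of the law of $(\varepsilon^-,\varepsilon^+)$.

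Finally, a law within $\delta$ of some product law is within $3\delta$ of the product of its own marginals. ∎

We use two classical facts from analysis.

*Wiener–Lévy theorem* (Żelazko, 1965, for $\lambda<1$). For $0<\lambda\le1$, the algebra of functions on the circle with coefficients in $\ell^\lambda$ is closed under composition with functions analytic near their range.

*Lebedev–Milin inequality* (Duren, 1983, Ch. 5). If $g=\sum_{k\ge1}g_kz^k$, then $\|e^g\|_{H^2}^2\le\exp\sum k|g_k|^2$, where $H^2$ is the Hardy space. When the sum is finite, $e^{\pm g}$ therefore lies in every $H^p$, $p<\infty$.

PROOF OF NECESSITY IN THEOREMS 1 AND 2. Lemmas 3–5 apply. Write formally $\log D=\sum_{k\ge1}g_kz^k$. Comparing coefficients in $z(\log D)'=zD'/D$ and using (4.5), we find

$$kg_k=\sum_{m<k}(k-m)b_md_{k-m}=\sum_{i+j=k}T_{-i,j}.$$

Lemma 2(e) gives $\sum kg_k^2<\infty$, and the same holds for $\log\tilde D$. Put $\Gamma(z)=\tilde D(z)D(1/z)$. Then $1/\Gamma\in L^2$ and $1/\tilde D\in H^2$.

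Associate with a row $w$ the function $\sum w_jz^{-j}$. Then $x^t$ corresponds to $z^{-t}A$, and $S^{-i}d$ to $z^iD(1/z)$. With $k$ as in Lemma 4, there are polynomials $Q_N$ such that $Q_N(z)D(1/z)\to z^{-k}A$ in $L^2$. Hence $Q_N/\tilde D\to z^{-k}A/\Gamma$ in $L^1$.

So the Fourier coefficients of $A/\Gamma$ vanish below some index. By time reversal they also vanish above some index. Thus $A=Q\Gamma$ for a trigonometric polynomial $Q$. This proves necessity in Theorem 2.

Now let $(s,\alpha)\ne(2,2)$ and put $\lambda=\min(1,s,\alpha)$. By Lemma 2(e), $\sum|g_k|<\infty$. So $D$ has no zero on the closed disc, and $d,b\in\ell^1$. We know that $d\in\ell^\alpha$. Lemma 2(b), applied to the first column of $T$, gives $b\in\ell^s$. Thus one of $d,b$ lies in $\ell^\lambda$, and by the Wiener–Lévy theorem both do. The same holds for $\tilde d,\tilde b$.

Since $\gamma_{-m}=\sum_{l\ge0}d_{m+l}\tilde d_l$ for $m\ge1$, formula (4.5) gives

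$$H^-(\gamma)=L(d)\,T\,L(\tilde d),\qquad T=L(b)\,H^-(\gamma)\,L(\tilde b). \tag{4.10}$$

Young's inequality and Lemma 2(c) show that $[H^-(\gamma)]<\infty$. By time reversal, $[H(\gamma)]<\infty$. As $\Gamma$ has no zero on the circle, (2.3) follows. ∎

PROOF OF SUFFICIENCY IN THEOREM 1. Assume (2.3). By Lemma 2(b),(e), $\gamma\in\ell^\lambda$.

Choose a trigonometric polynomial $\Gamma_1$ uniformly close to $\Gamma$. It is a power of $z$ times the exponential of a smooth function. By the Wiener–Lévy theorem, $\log(\Gamma/\Gamma_1)$ has coefficients in $\ell^\lambda$. Split the resulting logarithm into positive and negative powers, and absorb a constant and a power of $z$ into $Q$. We may then assume that

$$\Gamma(z)=\tilde D(z)D(1/z),$$

where $D^{\pm1}$ and $\tilde D^{\pm1}$ are power series with constant term 1 and coefficients in $\ell^\lambda$. These coefficients are real because $\Gamma(\bar z)=\overline{\Gamma(z)}$.

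Define $T$ by (4.5). Then (4.10) holds, so $[T]<\infty$ and $T$ is bounded. By the computation at the end of Lemma 4, the closed subspace $\{(w,wT)\}$ contains every $S^{-i}d$, $i\ge0$. It therefore contains $x^t$ whenever $z^{-t}Q\tilde D$ is a power series, which is so for all $t$ below some $k$.

For $n\ge 1$ and $j>0$, set $K_{ij}=T_{i+n,j+n}$ when $i\le-n$, and $K_{ij}=0$ when $-n<i\le0$. Then $(x^t)^+=(x^t)^-K$ for $t\le k-n$.

Put $H_n^\pm=(\gamma_{\pm(n+i+j)})_{i\ge0,j\ge1}$. By (4.10), $K$ is $L(b)H_n^-L(\tilde b)$ with zero rows added. The future is treated symmetrically. Lemma 6 gives, for a fixed $k_1$ and any $0<r<\min(s/2,\alpha)$,

$$\beta(2n+k_1)\le C\big([H_n^+]^r+[H_n^-]^r\big). \tag{4.11}$$

The matrices $H_n^\pm$ are obtained from $H(\gamma)$ and $H^-(\gamma)$ by deleting the first $n$ rows. By Lemma 2(a) and dominated convergence, the right side of (4.11) tends to zero. ∎

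PROOF OF SUFFICIENCY IN THEOREM 2. Absorb $e^{g_0}$ into $Q$ and write $e^g=\tilde D(z)D(1/z)$. On the circle put

$$u=D(1/z)/D(z)=\exp(-2i\operatorname{Im}\log D).$$

Then $|u|=1$ and $|u(z)-u(z')|\le2|\log D(z)-\log D(z')|$. Douglas's formula, with normalized arc length, reads

$$\sum|k||u_k|^2=\iint\frac{|u(z)-u(z')|^2}{|z-z'|^2}.$$

Applied to $u$ and to $\log D$, it shows that $\sum|k|u_k^2<\infty$.

Let $\mathcal V_n$ be the closed span of the orthonormal rows corresponding to $z^iu$, $i\ge n$. Since $A/u=Q\tilde DD$ and $\tilde DD\in H^2$, this space contains $x^t$ for $t\le k-n$, with $k$ fixed. On $\mathcal V_n$, the map $v\mapsto v^+$ has squared Hilbert–Schmidt norm $\sum_{j>n}(j-n)u_{-j}^2$, which tends to zero.

For large $n$, therefore, $v^-\mapsto v^+$ is well defined on a closed subspace. Extend it by zero on the orthogonal complement. This gives a matrix $K$ whose Hilbert–Schmidt norm tends to zero, and so $[K]\to0$ by Lemma 2(d). Time reversal gives $\tilde K$, and Lemma 6 completes the proof. ∎

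PROOF OF THEOREM 3. i) Since $\nu>\nu_0\ge1$, we have $\gamma\in\ell^\lambda$. Lemma 2(d), with $s$ and $\alpha$ exchanged if necessary, gives $\gamma\in\mathcal K(s,\alpha)$ and

$$[H_n^\pm]=O(n^{\nu_0-\nu+\delta})\quad\text{for every }\delta>0.$$

The derivation of (4.11) used only that $\Gamma$ is zero-free with $\gamma\in\ell^\lambda\cap\mathcal K(s,\alpha)$. It therefore applies also when $s=\alpha=2$, and the rate follows.

ii) If the model were absolutely regular, Theorem 1 would give $a\in\mathcal K(s,\alpha)$. By Lemma 2(b), the series $\sum_m(\sum_{k\ge m}|a_k|^\alpha)^{s/\alpha}$ would then converge. But its terms are at least $c/m$. The zero–one law quoted in Section 3 now gives $\beta(n)=1$ for all $n$.

iii) Here $A$ is analytic near the circle and has finitely many zeros on it. Dividing them out gives $A=Q\Gamma$, with $\Gamma$ zero-free and $\gamma_j$ decaying exponentially. The conclusion follows from (4.11) and Lemma 2(d). ∎

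## Table 1

Indices of some noise laws, centered whenever the mean exists, and the exponent $\nu_0$ of Theorem 3.

| Noise | $s$ | $\alpha$ | $\nu_0$ |
|---|---|---|---|
| Laplace, logistic, Student with more than 2 degrees of freedom | 2 | 2 | 1 |
| Cauchy | 2 | 1 | 3/2 |
| Uniform, exponential | 1 | 2 | 3/2 |
| Symmetric stable of index $k<2$, Student with $k<2$ degrees of freedom | 2 | $k$ | $1/2+1/k$ |
| Gamma of shape $k<2$ | $k$ | 2 | $1/2+1/k$ |
| Pareto of exponent $k<2$, $k\ne1$ | 1 | $k$ | $1+1/k$ |
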